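# A SHARP THRESHOLD FOR THE ORDER OF MOMENT MATRICES THAT IMPLY THE ODD CLIQUE INEQUALITY FOR THE CUT POLYTOPE

Claude

*Autonomous unpublished manuscript*

Laurent (2003) proved that, for odd $n$, the Lasserre hierarchy needs $\lceil n/2\rceil$ iterations to imply the inequality $\sum_{i<j}x_{ij}\ge(1-n)/2$. The moment matrix then has order at least $2^{n-2}$. We allow the moment matrix to be indexed by an arbitrary family of monomials in the $\pm1$ variables, and show that the least order needed is $2^{n/2+o(n)}$. For fixed $c<1/2$, imposing positive semidefiniteness on all principal submatrices of order at most $2^{cn}$ improves the basic bound $-n/2$ by only $o(1)$. On the other hand, one explicit principal submatrix of order $O(\sqrt n\,2^{n/2})$ implies this inequality and every other gap inequality.

*Key words.* Cut polytope, semidefinite relaxation, moment matrix, sparse sum of squares, gap inequality.

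## 1. Introduction.

**1.1. Preamble.** Let $V=\{1,\dots,n\}$. The cut polytope $\mathrm{CUT}(K_n)$ is the convex hull of the vectors $(x_ix_j)_{i<j}$ for $x\in\{\pm1\}^n$. Put $\ell(x):=x_1+\dots+x_n$. For odd $n$ we have $\ell^2\ge1$, which gives the *odd clique inequality*

$$\sum_{i<j}x_{ij}\ge\frac{1-n}2. \tag{1}$$

The basic semidefinite relaxation yields only the right-hand side $-n/2$. Laurent (2003) showed that the hierarchy of Lasserre (2001) stays at $-n/2$ until iteration $\lceil n/2\rceil$. Grigoriev (2001) had proved a closely related result for the knapsack problem. The number of iterations is best possible, since Fawzi et al. (2016) proved that iteration $\lceil n/2\rceil$ gives the cut polytope.

Each iteration requires one principal submatrix of the full moment matrix to be positive semidefinite, namely the one indexed by monomials of low degree. The cost of such a relaxation depends on the order of the submatrix, whatever the degrees involved. This raises the question of how far the cost of proving (1) can be reduced by choosing other monomials. Fawzi et al. (2016) used this freedom to construct small semidefinite lifts of other polytopes.

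Several lower bounds on size are known in neighbouring settings. For monomials in $0/1$ variables, refutations of the knapsack equation have exponential size (Grigoriev et al. 2002), and there is a general trade-off between size and degree (Atserias and Hakoniemi 2019). These arguments eliminate long monomials by setting variables to zero, which cannot be done with $\pm1$ variables. Sokolov (2020) obtained exponential bounds in the $\pm1$ basis for other systems, including random formulas. There are also bounds for equivariant lifts of the cut polytope (Fawzi et al. 2015), and for arbitrary semidefinite formulations of max-cut and other problems (Lee et al. 2015, Kothari and Lin 2026, OpenAI 2026, Pelleriti and Pokutta 2026). The latter concern large families of inequalities and give no information about a single one. We know of no earlier exponential lower bound for (1) with arbitrary $\pm1$ monomials.

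In this paper we determine the exponent. The order needed for (1) is $2^{n/2+o(n)}$, roughly the square root of the order used by the Lasserre hierarchy. The lower bound holds even when any number of submatrices are used together.

We state the results in §1.2. In §1.3 we reduce the lower bound to an inequality for functions with few monomials. That inequality is proved in §2, using sequential prediction and a theorem on quantum conditional mutual information. Section 3 restates the results in terms of sums of squares and contains the construction for the upper bound.

**1.2. Relaxations by principal submatrices.** For $S\subseteq V$ write $x^S:=\prod_{i\in S}x_i$. Every function on $\{\pm1\}^n$ is a unique linear combination of the $x^S$. Its *monomials* are those with a nonzero coefficient. Given $y=(y_S)_{S\subseteq V}$ and a family $\mathcal T$ of subsets of $V$, set

$$M_{\mathcal T}(y):=(y_{S\Delta S'})_{S,S'\in\mathcal T},\qquad Q_{\mathcal T}(K_n):=\{(y_{ij})_{i<j}\mid y_\varnothing=1,\ M_{\mathcal T}(y)\succeq0\}.$$

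Taking $y_S=x^S$ shows that $\mathrm{CUT}(K_n)\subseteq Q_{\mathcal T}(K_n)$. Iteration $t$ of the Lasserre hierarchy corresponds to the sets $S$ with $|S|\le t$ and $|S|\equiv t \pmod 2$. Our main result is the following.

**THEOREM 1.** *Fix $0<c<1/2$ and $\varepsilon>0$. For every sufficiently large odd $n$, there is a vector $y$ with $y_\varnothing=1$ and*

$$\sum_{i<j}y_{ij}\le-\frac n2+\varepsilon$$

*such that $M_{\mathcal T}(y)\succeq0$ for every family $\mathcal T$ with $|\mathcal T|\le2^{cn}$.*

For $b\in\mathbb R^n$ let $\gamma(b):=\min_{x\in\{\pm1\}^n}|b^Tx|$. The *gap inequality*

$$\sum_i b_i^2+2\sum_{i<j}b_ib_jx_{ij}\ge\gamma(b)^2 \tag{2}$$

is valid for $\mathrm{CUT}(K_n)$ (Laurent and Poljak 1996). The gap inequalities include (1) and imply all hypermetric inequalities.

**THEOREM 2.** *For every $n\ge3$ there is an explicit family $\mathcal T$ of at most $3\sqrt n\,2^{(n-1)/2}$ even subsets of $V$ such that all gap inequalities are valid for $Q_{\mathcal T}(K_n)$.*

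**COROLLARY 3.** *For odd $n$, the least size of a family $\mathcal T$ such that* (1) *is valid for $Q_{\mathcal T}(K_n)$ is $2^{n/2+o(n)}$. For $n$ of either parity, the least size such that all gap inequalities are valid is also $2^{n/2+o(n)}$.*

PROOF. Only the lower bound for even $n$ needs an argument. Take $y$ from Theorem 1 on $n-1$ nodes, and set $y_S:=0$ when $n\in S$. Then $M_{\mathcal T}(y)$ splits into two diagonal blocks, each a principal submatrix of the moment matrix on $n-1$ nodes. For $\varepsilon<1/2$, the vector $y$ violates (2) with $b=(1,\dots,1,0)$. □

REMARK 4. One cannot take $\varepsilon=0$ in Theorem 1. Let $L_y$ be the linear functional with $L_y(x^S)=y_S$. Suppose that $L_y(\ell^2)\le0$ and that all principal submatrices of order $n+1$ are positive semidefinite. The Cauchy–Schwarz inequality gives $L_y(\ell x^S)=0$ for all $S$. Since $\ell$ has no zero for odd $n$, this forces $y_\varnothing=L_y(\ell\cdot\ell^{-1})=0$.

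**1.3. Method of proof for Theorem 1.** Let $\mathbb E$ denote the average over $\{\pm1\}^n$. The vector constructed by Laurent (2003) consists of the moments of a signed density proportional to

$$\int_{-\pi/2}^{\pi/2}e^{i\theta\ell}\,d\theta=\pm\frac{2x_1\cdots x_n}{\ell}.$$

We halve the range of integration and discretize. For an even integer $N\ge2$, put

$$\tau:=\frac{\pi}{4N},\qquad \Delta_N(s):=\tau\sum_{|j|<N}e^{ij\tau s}.$$

The function $\Delta_N$ is real and $|\Delta_N|\le\pi/2$. It takes negative values, but the next theorem shows that the square of a function with few monomials can hardly detect them.

**THEOREM 5.** *Fix $0<c<1/2$, an even $N\ge2$, and $\eta>0$. For all sufficiently large $n$, every $g:\{\pm1\}^n\to\mathbb C$ with at most $2^{cn}$ monomials satisfies*

$$\mathbb E\big[\Delta_N(\ell)\,|g|^2\big]\ge-\eta\,\mathbb E|g|^2.$$

To deduce Theorem 1, we multiply $\Delta_N(\ell)+\eta$ by the square of a polynomial that is concentrated on bounded values of $\ell$. We write $h$ for the binary entropy function.

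PROOF OF THEOREM 1. Choose $0<\delta<\pi/16$ with $c':=c+h(2\delta)<1/2$. Let $\omega(s):=(\sin(\delta s)/(\delta s))^4$, and let $\varphi(s)$ be either $\omega(s)$ or $s^2\omega(s)$. Then $\varphi$ is continuous and $O(s^{-2})$, and its Fourier transform $\hat\varphi(\xi)=\int\varphi(s)e^{-i\xi s}ds$ vanishes outside $[-4\delta,4\delta]$. Poisson summation gives

$$\sum_{s\text{ odd}}\varphi(s)e^{i\theta s}=\tfrac12\hat\varphi(-\theta)\qquad\text{for }|\theta|\le\pi/4 .$$

By dominated convergence and Fourier inversion,

$$\lim_{N\to\infty}\sum_{s\text{ odd}}\varphi(s)\Delta_N(s)=\frac12\int_{-\pi/4}^{\pi/4}\hat\varphi(-\theta)\,d\theta=\pi\varphi(0).$$

Hence the numbers

$$m_j:=\sum_{s\text{ odd}}s^j\omega(s)\big(\Delta_N(s)+\eta\big)\qquad(j=0,2)$$

tend to $\pi$ and $0$, respectively, as $N\to\infty$ and $\eta\to0$. Fix an even $N$ and $\eta>0$ such that $m_0>0$ and $m_2<2\varepsilon m_0$.

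Let $d$ be the largest odd integer not exceeding $\delta n$, and let $T_d$ be the Chebyshev polynomial of degree $d$. As $T_d$ is odd,

$$\kappa(s):=\Big(\frac{n\,T_d(s/n)}{ds}\Big)^2$$

is a polynomial, of degree less than $2\delta n$. We have $|T_d(u)|=|\sin(d\arcsin u)|$ for $|u|\le1$. Therefore $\kappa(s)^2\to\omega(s)$ for each fixed $s$ as $n\to\infty$, and $\kappa(s)^2\le(2/(\delta s))^4$ for $0<|s|\le n$ and large $n$. Define

$$\mu:=\kappa(\ell)^2\big(\Delta_N(\ell)+\eta\big).$$

For odd $s$, the ratio $\Pr(\ell=s)/\Pr(\ell=1)$ is at most $1$ and tends to $1$. By dominated convergence, $\mathbb E[\mu\ell^j]/\Pr(\ell=1)\to m_j$ for $j=0,2$. Thus $\mathbb E\mu>0$ for large $n$, and the vector $y_S:=\mathbb E[\mu x^S]/\mathbb E\mu$ satisfies $y_\varnothing=1$ and

$$n+2\sum_{i<j}y_{ij}=\frac{\mathbb E[\mu\ell^2]}{\mathbb E\mu}<2\varepsilon .$$

Now let $|\mathcal T|\le2^{cn}$, $z\in\mathbb R^{\mathcal T}$, and $g:=\sum_Sz_Sx^S$. The function $\kappa(\ell)$ has at most $\sum_{i\le2\delta n}\binom ni\le2^{h(2\delta)n}$ monomials, so $\kappa(\ell)g$ has at most $2^{c'n}$. Theorem 5, applied with $c'$, gives

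$$\mathbb E\mu\cdot z^TM_{\mathcal T}(y)z=\mathbb E\big[(\Delta_N(\ell)+\eta)(\kappa(\ell)g)^2\big]\ge0$$

for all $n$ beyond a bound that does not depend on $\mathcal T$ or $z$. □

## 2. Proof of Theorem 5.

We view the complex functions on $\{\pm1\}^n$, with the inner product $\langle u,v\rangle=\mathbb E[\bar uv]$, as the tensor product of $n$ copies of $\mathbb C^2$. Let $X_k$ be multiplication by $x_k$, let $Z_k$ be the substitution $x_k\mapsto-x_k$, and let $Y_k:=iX_kZ_k$. These are pairwise anticommuting Hermitian involutions acting on the $k$th factor. For real $\theta$, put

$$g_\theta:=e^{i\theta\ell}g,\qquad Z_k^\theta:=e^{i\theta\ell}Z_ke^{-i\theta\ell}=\cos(2\theta)Z_k+\sin(2\theta)Y_k. \tag{3}$$

The operators $Z_k^\theta$ and $Z_k^{\theta+\pi/4}$ anticommute.

The plan is as follows. If $g$ has few monomials, then on the vector $g_\theta$ the value of $Z_k^\theta$ can be predicted with average squared error below $1/2$, both from the earlier factors and from the later ones. The second fact forces every prediction of $Z_k^{\theta+\pi/4}$ from the earlier factors to have average error above $1/2$. Comparing the two errors locates $\theta$, modulo $\pi/2$, within an interval of length $\pi/4$. This will let us write the quadratic form of Theorem 5, in the limit, as a sum of squares.

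The main difficulty is that the operators measuring the errors for different $\theta$ need not commute. We choose the predictions by a fixed point argument so that they commute in the limit.

**2.1. Predicting a monomial one coordinate at a time.** Identify $S\subseteq V$ with the vector $s\in\{\pm1\}^n$ for which $Z_kx^S=s_kx^S$. The first lemma is a standard fact about prediction with square loss (cf. Vovk 1990). We include a proof because the constant matters.

**LEMMA 6.** *For every nonempty $\mathcal T\subseteq\{\pm1\}^n$ there are functions $f_k:\{\pm1\}^{k-1}\to[-1,1]$ such that*

$$\sum_{k=1}^n\big(s_k-f_k(s_1,\dots,s_{k-1})\big)^2\le\log_2|\mathcal T|\qquad\text{for all }s\in\mathcal T.$$

PROOF. Set $f_k:=0$ on prefixes that do not occur in $\mathcal T$. For a prefix that occurs, let $p$ be the proportion of its extensions in $\mathcal T$ that have $s_k=1$. Let $f_k$ take the value $f\in[-1,1]$ nearest to $\frac14\log_2(p/(1-p))\in[-\infty,\infty]$. We claim that

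$$(1-f)^2\le-\log_2p,\qquad(1+f)^2\le-\log_2(1-p). \tag{4}$$

If $f=1$, then $1-p\le1/17$ and (4) is clear. The case $f=-1$ is symmetric. Otherwise, the numbers $(1-f)^2+\log_2p$ and $(1+f)^2+\log_2(1-p)$ are equal. Their average with weights $u:=(1+f)/2$ and $1-u$ is

$$1-f^2+u\log_2p+(1-u)\log_2(1-p)\le1-f^2-h(u).$$

The right-hand side is nonpositive, because

$$1-h(u)=\sum_{j\ge1}\frac{f^{2j}}{2j(2j-1)\ln2}\le f^2 .$$

This proves (4). Along any $s\in\mathcal T$, the relevant right-hand sides of (4) add up to $\log_2|\mathcal T|$. □

Reversing the order of the coordinates gives functions $b_k(s_{k+1},\dots,s_n)$ with the same bound. The next lemma limits simultaneous predictions from the two sides. This use of anticommutation is familiar from monogamy inequalities (cf. Kurzyński et al. 2011).

**LEMMA 7.** *Let $H$ and $G$ be Hermitian operators acting on the first $k-1$ factors and on the last $n-k$ factors, respectively. Then*

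$$(Z_k^{\theta+\pi/4}-H)^2+(Z_k^\theta-G)^2\succeq1.$$

PROOF. The two terms of $W:=Z_k^{\theta+\pi/4}H+Z_k^\theta G$ anticommute, so $W^2=H^2+G^2$. The left-hand side thus equals $2-2W+W^2=1+(1-W)^2$. □

**2.2. Finding a common predictor for many vectors.** Let $\mathcal P_k$ be the set of Hermitian operators of norm at most $1$ acting on the first $k-1$ factors. Let $\rho\succ0$ be an operator of trace $1$ on the whole space. We use the least squares estimator of Personick (1971).

Let $\rho'$ and $\sigma$ be the partial traces of $\rho$ and $\rho Z_k^\theta$ over the factors $k,\dots,n$. Then $\rho'\succ0$ and $-\rho'\preceq\sigma\preceq\rho'$. For Hermitian $H$ on the first $k-1$ factors,

$$\operatorname{tr}\rho(Z_k^\theta-H)^2=1-2\operatorname{tr}(\sigma H)+\operatorname{tr}(\rho'H^2).$$

This strictly convex function of $H$ is minimized by the solution of $\rho'H+H\rho'=2\sigma$, which is

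$$H_k^\theta(\rho):=2\int_0^\infty e^{-t\rho'}\sigma e^{-t\rho'}\,dt .$$

The bounds on $\sigma$ show that $H_k^\theta(\rho)\in\mathcal P_k$. This operator depends continuously on $\rho$ and, by (3),

$$H_k^\theta(\rho)=\cos(2\theta)H_k^0(\rho)+\sin(2\theta)H_k^{\pi/4}(\rho). \tag{5}$$

We need one result from quantum information theory. Let $\zeta$ be a density matrix on a tensor product of finite-dimensional spaces $K,P,L$. Its conditional mutual information is

$$\mathrm I(K:L\mid P):=\mathrm S(KP)+\mathrm S(PL)-\mathrm S(P)-\mathrm S(KPL),$$

where $\mathrm S$ denotes the von Neumann entropy of a marginal, in bits. Fawzi and Renner (2015) proved that there is a completely positive trace-preserving map $\mathcal R$, from operators on $P$ to operators on $P\otimes L$, such that $\zeta':=(\mathrm{id}_K\otimes\mathcal R)(\zeta_{KP})$ satisfies $\|\sqrt\zeta\sqrt{\zeta'}\|_1\ge2^{-\mathrm I(K:L\mid P)/2}$. By the Fuchs–van de Graaf inequality, this implies

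$$\|\zeta-\zeta'\|_1\le2\sqrt{\mathrm I(K:L\mid P)}. \tag{6}$$

**LEMMA 8.** *Let $\rho=\rho_0+\dots+\rho_n$ be positive definite with trace $1$, where each $\rho_\alpha\succeq0$. For all $\alpha$ and $\theta$, all $U\subseteq V$, and all choices of $G_k\in\mathcal P_k$,*

$$\frac1n\sum_{k\in U}\operatorname{tr}\rho_\alpha\Big[\big(Z_k^\theta-H_k^\theta(\rho)\big)^2-\big(Z_k^\theta-G_k\big)^2\Big]\le8\sqrt{\frac{\log_2(n+1)}n}.$$

PROOF. Let $L=\mathbb C^{n+1}$, with coordinate projections $\Pi_0,\dots,\Pi_n$, and consider the density matrix $\sum_\beta\rho_\beta\otimes\Pi_\beta$. For a given $k$, let $K$ be the $k$th factor and $P$ the product of the earlier factors. Let $\zeta$ be the marginal on $K,P,L$, and set $\iota_k:=\mathrm I(K:L\mid P)\ge0$. The sum of the $\iota_k$ telescopes to the mutual information between $L$ and all $n$ factors. Since $L$ is classical,

$$\sum_k\iota_k\le\log_2(n+1). \tag{7}$$

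Write $Z=Z_k^\theta$ and $H=H_k^\theta(\rho)$, and put $G:=G_k\otimes\Pi_\alpha+H\otimes(1-\Pi_\alpha)$. The adjoint $\mathcal R^*$ is unital and completely positive, so $\mathcal R^*(G)^2\preceq\mathcal R^*(G^2)$ by the Kadison–Schwarz inequality. We use in turn the minimality of $H$, this inequality, and (6) together with $\|(Z-G)^2\|\le4$:

$$\operatorname{tr}\zeta(Z-H)^2\le\operatorname{tr}\zeta\big(Z-\mathcal R^*(G)\big)^2\le\operatorname{tr}\zeta'(Z-G)^2\le\operatorname{tr}\zeta(Z-G)^2+8\sqrt{\iota_k}.$$

The terms with $\beta\ne\alpha$ are the same at both ends. Cancelling them leaves

$$\operatorname{tr}\rho_\alpha\big[(Z-H)^2-(Z-G_k)^2\big]\le8\sqrt{\iota_k}.$$

Now sum over $k\in U$, and apply (7) and the Cauchy–Schwarz inequality. □

**2.3. Passing to a limit.** Suppose that Theorem 5 fails. Then, for infinitely many $n$, there is a unit vector $g=g^{(n)}$ with at most $2^{cn}$ monomials such that

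$$\langle g,\Delta_N(\ell)g\rangle<-\eta. \tag{8}$$

Let $\Theta$ be the set of the $8N$ multiples of $\tau$ modulo $2\pi$. It contains $\pi/8$ and $\pi/4$. From now on, $I$ and $J$ denote dyadic intervals $(a2^{-r},(a+1)2^{-r}]\subseteq(0,1]$. We write $|I|$ for the length, and $I<J$ when $\sup I\le\inf J$. The subscript $I=(0,1]$ is omitted.

**PROPOSITION 9.** *There are a Hilbert space, unit vectors $g_\theta$ in it, and bounded self-adjoint operators $A_I^\theta,F_I^\theta,B_I^\theta$ on it, for $\theta\in\Theta$ and dyadic $I$, with the following properties.*

(i) *Along a subsequence of values of $n$, $\langle g^{(n)}_\theta,g^{(n)}_{\theta'}\rangle\to\langle g_\theta,g_{\theta'}\rangle$ for all $\theta,\theta'$.*

(ii) *Each of $A_I^\theta,F_I^\theta,B_I^\theta$ is additive under dyadic subdivision of $I$ and has norm at most $4|I|$.*

(iii) *For fixed $\theta$, the $F_I^\theta$ commute with each other, and so do the $B_I^\theta$. Moreover, $\|(F^\theta)^jg_\theta\|\le c^j$ and $\|(B^\theta)^jg_\theta\|\le c^j$ for all $j\ge0$.*

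(iv) *The operators $D^\theta:=A^{\theta+\pi/4}-A^\theta$ satisfy $D^\theta=\cos(4\theta)D^0+\sin(4\theta)D^{\pi/8}$.*

(v) *We have $A_I^{\theta+\pi/4}+B_I^\theta\succeq|I|$. If $I<J$, then $A_I^\theta$ commutes with every $B_J^{\theta'}$.*

(vi) *We have $A_J^\theta\preceq F_J^\theta$. If $I<J$, then $A_J^\theta$ commutes with every $A_I^{\theta'}$ and every $F_I^{\theta'}$.*

PROOF. *Construction for fixed $n$.* Let $f_k,b_k$ be the functions of §2.1 for the set of monomials of $g$. Given a tuple $\mathbf H=(H_k^\theta)_{k\in V,\theta\in\Theta}$ with $H_k^\theta\in\mathcal P_k$, define

$$\begin{aligned}
A_I^\theta&:=\frac1n\sum_{k/n\in I}\big(Z_k^\theta-H_k^\theta\big)^2,\\
F_I^\theta&:=\frac1n\sum_{k/n\in I}\big(Z_k^\theta-f_k(Z_1^\theta,\dots,Z_{k-1}^\theta)\big)^2,\\
B_I^\theta&:=\frac1n\sum_{k/n\in I}\big(Z_k^\theta-b_k(Z_{k+1}^\theta,\dots,Z_n^\theta)\big)^2.
\end{aligned}$$

All these operators have norm at most $4$.

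Regard their names as letters, and let $\mathcal W$ be the complex vector space whose basis consists of the symbols $Wg_\theta$, with $W$ a possibly empty word and $\theta\in\Theta$. List the elements of $\mathcal W$ with coefficients in $\mathbb Q+i\mathbb Q$ as $v_1,v_2,\dots$, independently of $n$. Evaluating $v_\alpha$ gives a vector $v_\alpha(\mathbf H)$ that depends continuously on $\mathbf H$. Its norm is bounded by a constant $C_\alpha\ge1$ that depends on neither $n$ nor $\mathbf H$. Put

$$\rho_\alpha:=2^{-\alpha-1}C_\alpha^{-2}\,v_\alpha(\mathbf H)v_\alpha(\mathbf H)^*\qquad(1\le\alpha\le n).$$

These operators have total trace at most $1/2$. Let $\rho_0$ be the positive multiple of the identity for which $\rho(\mathbf H):=\rho_0+\dots+\rho_n$ has trace $1$.

The map $\mathbf H\mapsto\big(H_k^\theta(\rho(\mathbf H))\big)_{k,\theta}$ is continuous and sends the compact convex set $\prod_{k,\theta}\mathcal P_k$ into itself. By Brouwer's theorem it has a fixed point, and we take $\mathbf H$ to be one. Lemma 8 now shows that, for each fixed $\alpha$, the vector $v=v_\alpha(\mathbf H)$ satisfies

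$$\langle v,A_J^\theta v\rangle\le\frac1n\sum_{k/n\in J}\big\langle v,(Z_k^\theta-G_k)^2v\big\rangle+o(1)\qquad(n\to\infty), \tag{9}$$

uniformly over all choices of $G_k\in\mathcal P_k$.

*The limit.* Pass to a diagonal subsequence along which the inner products of the evaluations of any two basis elements of $\mathcal W$ converge. The limits define a positive semidefinite Hermitian form on $\mathcal W$. Divide by its kernel and complete. The $v_\alpha$ are dense in the resulting Hilbert space. Each letter acts on $\mathcal W$ by prefixing, and this action extends to a bounded self-adjoint operator. Polynomial identities and semidefinite inequalities among the letters pass to the limit.

Properties (i) and (ii) follow, since $\#\{k\mid k/n\in I\}/n\to|I|$. For (iii), note that for finite $n$ the operators $F_I^\theta$ and $B_I^\theta$ are diagonal in the orthonormal basis $(e^{i\theta\ell}x^S)_S$. By Lemma 6, the eigenvalues of $F^\theta$ and $B^\theta$ lie in $[0,c]$ on the basis vectors that occur in $g_\theta$.

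For (iv), put $R_k:=Z_k-H_k^0$ and $R'_k:=Y_k-H_k^{\pi/4}$. By (3) and (5), $Z_k^\theta-H_k^\theta=\cos(2\theta)R_k+\sin(2\theta)R'_k$. Hence

$$D^\theta=\frac1n\sum_k\Big[\cos(4\theta)\big(R_k'^2-R_k^2\big)-\sin(4\theta)\big(R_kR'_k+R'_kR_k\big)\Big].$$

The inequality in (v) follows from Lemma 7. The commutation in (v) holds because the two operators act on disjoint sets of factors.

The inequality in (vi) follows from (9) with $G_k=f_k(Z_1^\theta,\dots,Z_{k-1}^\theta)$. Finally, let $I<J$, and let $C$ be $A_I^{\theta'}$ or $F_I^{\theta'}$. When $k/n\in J$, the operator $C$ acts on the first $k-1$ factors. So for real $t$ we may take $G_k=e^{-itC}H_k^\theta e^{itC}$ in (9), and $e^{itC}$ commutes with $Z_k^\theta$. This gives

$$\langle v,A_J^\theta v\rangle\le\langle v,e^{-itC}A_J^\theta e^{itC}v\rangle+o(1).$$

We have $e^{-itC}A_J^\theta e^{itC}=A_J^\theta+it[A_J^\theta,C]+O(t^2)$ in norm, uniformly in $n$. In the limit, therefore,

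$$0\le t\,\langle v_\alpha,i[A_J^\theta,C]v_\alpha\rangle+O(t^2)$$

for both signs of $t$. The quadratic form of $i[A_J^\theta,C]$ thus vanishes on a dense set, and $[A_J^\theta,C]=0$. □

**2.4. Locating the angle.** We now work in the Hilbert space of Proposition 9.

**LEMMA 10.** *The operators $A^\theta$, $\theta\in\Theta$, commute. The vector $g_\theta$ lies in the spectral subspace of $D^\theta$ for the interval $[1-2c,\infty)$.*

PROOF. Split $(0,1]$ into $m=2^r$ dyadic intervals $I_1<\dots<I_m$ of equal length. By (ii) and (vi),

$$\big\|[A^\theta,A^{\theta'}]\big\|=\Big\|\sum_{j=1}^m[A_{I_j}^\theta,A_{I_j}^{\theta'}]\Big\|\le\frac{32}m .$$

Letting $m\to\infty$ proves the first assertion.

Fix $\lambda>0$. The commutation relations in (iii) and (vi) give

$$e^{\lambda A^\theta}e^{-\lambda F^\theta}=\big(e^{\lambda A_{I_1}^\theta}e^{-\lambda F_{I_1}^\theta}\big)\cdots\big(e^{\lambda A_{I_m}^\theta}e^{-\lambda F_{I_m}^\theta}\big).$$

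By (ii), the $j$th factor differs from $\exp\big(\lambda(A_{I_j}^\theta-F_{I_j}^\theta)\big)$ by $O_\lambda(m^{-2})$ in norm. By (vi), its norm is therefore at most $1+O_\lambda(m^{-2})$. Letting $m\to\infty$ gives $\|e^{\lambda A^\theta}e^{-\lambda F^\theta}\|\le1$. With (iii), we obtain

$$\|e^{\lambda A^\theta}g_\theta\|\le\|e^{\lambda F^\theta}g_\theta\|\le e^{\lambda c}.$$

As $\lambda>0$ is arbitrary, $g_\theta$ lies in the spectral subspace of $A^\theta$ for $(-\infty,c]$.

Next put $\theta'=\theta+\pi/4$. By (iii), (v), and (vi), we can arrange the factors in the opposite order:

$$e^{-\lambda A^{\theta'}}e^{-\lambda B^\theta}=\big(e^{-\lambda A_{I_m}^{\theta'}}e^{-\lambda B_{I_m}^\theta}\big)\cdots\big(e^{-\lambda A_{I_1}^{\theta'}}e^{-\lambda B_{I_1}^\theta}\big).$$

By (v), each factor has norm at most $e^{-\lambda/m}+O_\lambda(m^{-2})$. Letting $m\to\infty$ shows that the left-hand side has norm at most $e^{-\lambda}$. Hence $\|e^{-\lambda A^{\theta'}}g_\theta\|\le e^{-\lambda(1-c)}$, and $g_\theta$ lies in the spectral subspace of $A^{\theta'}$ for $[1-c,\infty)$. Since $A^\theta$ and $A^{\theta'}$ commute, the second assertion follows. □

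It remains to turn this information into a sum of squares. A related link between the exclusion of quantum states and decompositions of Gram matrices appears in Johnston et al. (2023).

By Lemma 10, the operator $\Omega:=D^0+iD^{\pi/8}$ is normal. By (iv), $D^\theta=\operatorname{Re}(e^{-4i\theta}\Omega)$. For $q\in\mathbb Z$, let $E_q$ be the spectral projection of $\Omega$ for the sector

$$\Big\{re^{i\psi}\ \Big|\ r>0,\ \ \frac{q\pi}N-\frac\pi2\le\psi<\frac{(q+1)\pi}N-\frac\pi2\Big\}.$$

Then $E_{q+2N}=E_q$, and $E_qE_{q'}=0$ when $0<|q-q'|<2N$. Put $u_j:=g_{j\tau}$ for $j\in\mathbb Z$. Because $1-2c>0$, Lemma 10 places $u_j$ in the spectral subspace of $\Omega$ for the open half-plane $\operatorname{Re}(e^{-ij\pi/N}z)>0$. Hence

$$u_j=\sum_{q=j}^{j+N-1}E_qu_j .$$

If $|j-j'|<N$, the indices occurring for $u_j$ and for $u_{j'}$ differ by less than $2N$. Therefore

$$\langle u_j,u_{j'}\rangle=\sum_{q:\ j,j'\in[q-N+1,\,q]}\langle E_qu_j,E_qu_{j'}\rangle .$$

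Each term is unchanged when $j,j',q$ are all shifted by $8N$. Summing over one period gives

$$\sum_{j=0}^{8N-1}\ \sum_{j':\,|j'-j|<N}\langle u_j,u_{j'}\rangle=\sum_{q=0}^{8N-1}\Big\|E_q\sum_{j=q-N+1}^{q}u_j\Big\|^2\ge0 .$$

By (i), the left-hand side is the limit of $(8N/\tau)\langle g,\Delta_N(\ell)g\rangle$ along the subsequence. This contradicts (8). Theorem 5 is proved, and with it Theorem 1. □

## 3. Algebraic interpretation and proof of Theorem 2.

Let $L_y$ be the linear functional with $L_y(x^S)=y_S$. The condition $M_{\mathcal T}(y)\succeq0$ says that $L_y(g^2)\ge0$ for every real function $g$ whose monomials belong to $\mathcal T$. Theorem 1 therefore bounds the sparsity of sums of squares.

**COROLLARY 11.** *Fix $0<c<1/2$ and $0<\varepsilon\le1$. For all sufficiently large odd $n$, every identity*

$$(x_1+\dots+x_n)^2-\varepsilon=\sum_jg_j(x)^2\qquad(x\in\{\pm1\}^n)$$

*with real $g_j$ contains some $g_j$ with more than $2^{cn}$ monomials.*

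PROOF. Theorem 1, applied with $\varepsilon/4$, gives $y$ with $L_y(\ell^2-\varepsilon)\le-\varepsilon/2$. If every $g_j$ had at most $2^{cn}$ monomials, then $L_y$ would be nonnegative on the right-hand side. □

There is no restriction here on the number of squares, their degrees, or their coefficients.

For the upper bound we split the variables into two halves, as in the algorithm of Horowitz and Sahni (1974) for the partition problem. The functions that we square are the errors made in approximating a step function by a linear interpolant.

**LEMMA 12.** *Let $u,v$ be real numbers such that $w:=u-v$ satisfies $|w|\ge1$. For real $r$, put*

$$g_r:=\mathbf 1[r<u]-\frac{1+w}2\,\mathbf 1[r<v+1]-\frac{1-w}2\,\mathbf 1[r<v-1].$$

*Then $w^2-1=2\int_{\mathbb R}g_r^2\,dr$.*

PROOF. If $w\ge1$, then $g_r$ equals $(1-w)/2$ on $[v-1,v+1)$, equals $1$ on $[v+1,u)$, and vanishes elsewhere. The integral is $(w-1)^2/2+(w-1)$.

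If $w\le-1$, then $g_r$ equals $-1$ on $[u,v-1)$, equals $-(1+w)/2$ on $[v-1,v+1)$, and vanishes elsewhere. The integral is $-(w+1)+(w+1)^2/2$. Both values equal $(w^2-1)/2$. □

PROOF OF THEOREM 2. Put $\xi_i:=x_ix_n$ for $i<n$. Monomials in $\xi$ are monomials of even degree in $x$. Partition $\{1,\dots,n-1\}$ into sets $V_1,V_2$ with

$$a:=|V_1|=\big\lceil(n-1+\log_2n)/2\big\rceil\le n-1 .$$

Let $\mathcal T$ index the monomials

$$\xi^S\ \ (S\subseteq V_1),\qquad\xi^S\ \ (S\subseteq V_2),\qquad\xi_i\xi^S\ \ (i\in V_1,\ S\subseteq V_2).$$

Then $|\mathcal T|\le2^a+n2^{n-1-a}\le3\sqrt n\,2^{(n-1)/2}$.

Given $b\in\mathbb R^n$, set

$$u:=\sum_{i\in V_1}b_i\xi_i,\qquad v:=-b_n-\sum_{i\in V_2}b_i\xi_i,\qquad w:=u-v=x_n\,b^Tx .$$

Let $y_\varnothing=1$ and $M_{\mathcal T}(y)\succeq0$. We must show that $L_y(w^2)\ge\gamma(b)^2$. If $\gamma(b)=0$, this holds because the monomials of $w$ belong to $\mathcal T$.

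Otherwise, scale $b$ so that $\gamma(b)=1$, and apply Lemma 12 at every point of the cube. The first term of $g_r$ depends only on the $\xi_i$ with $i\in V_1$. The other two terms are affine in $u$, with coefficients depending only on the $\xi_i$ with $i\in V_2$. So the monomials of $g_r$ belong to $\mathcal T$. The map $r\mapsto g_r$ is piecewise constant with finitely many pieces and vanishes for large $|r|$. The integral in Lemma 12 is thus a finite nonnegative combination of such squares, and $L_y(w^2-1)\ge0$. □

Two questions remain open. First, the compactness argument in §2.3 gives no explicit rate for the term $o(n)$, and it treats only fixed $\varepsilon$. It would be interesting to know whether the lower bound holds with a polynomial loss from $2^{n/2}$. Second, Corollary 3 shows that $Q_{\mathcal T}(K_n)=\mathrm{CUT}(K_n)$ requires $|\mathcal T|\ge2^{n/2-o(n)}$, while the family of all even sets attains equality with $2^{n-1}$ members. By Theorem 2, a larger exponent in this lower bound would have to come from inequalities that the gap inequalities do not imply.
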